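# Existence of Maximum Likelihood Estimates in Exponential Families from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geyer (2009) characterizes existence of the maximum likelihood estimate (MLE) in a full exponential family through directions of recession and the cones of the convex support. We give a short proof based on the inequality $e^t \ge \max(t,0)$. It bounds the reciprocal of the likelihood below by a positively homogeneous function whose zeros are exactly the directions of recession. The family need not be minimal, regular, or discrete, and no moments are assumed. Concavity and differentiability of the log likelihood are never used. We also prove, with little further work, the companion results that locate the MLE in the Barndorff-Nielsen completion by a generic direction of recession.

## 1. Introduction

A likelihood need not have a maximum. For full exponential families, the reason has long been known to be geometric [1; 4]. Geyer [9] put the geometry in a form suited to computing. His main theorem [9, Theorem 4] says that the MLE exists exactly when the normal cone of the convex support at the observed data is a subspace. When it is not, his Theorems 6 and 7 and Corollaries 8 and 9 show how to reach the MLE in the completion along a single ray.

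The proofs in [9] draw their analytic content from a thesis [8] and their geometric content from two treatises [12; 13]. We show that much less is needed. Let $X$ be the natural statistic minus its observed value. The reciprocal of the likelihood is $E e^{\langle X,\theta\rangle}$, and the hard half of the main theorem comes down to

$$
E e^{\langle X,\theta\rangle} \;\ge\; E\langle X,\theta\rangle^+ \;\ge\; \varepsilon\|\theta\|
$$

for $\theta$ orthogonal to the normal cone, where $t^+=\max(t,0)$. The first inequality holds pointwise. The second need only be checked on the unit sphere.

We prove all five results of [9] just named under their original hypotheses. The tools are Fatou's lemma, dominated convergence, and the fact that a lower semicontinuous function attains its minimum on a nonempty compact set. No result from the references is assumed. Section 3.8 says which ideas are borrowed and what is saved over earlier proofs.

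## 2. Examples

### 2.1. A Binomial Example

Let $Y$ be binomial with $n\ge1$ trials, let $y$ be its observed value, and take expectations at success probability one half. Up to a constant factor, the reciprocal of the likelihood for the logit $\theta$ is $Z(\theta)=Ee^{\theta(Y-y)}$. We have

$$
Z(\theta)\ge
\begin{cases}
\theta\, E(Y-y)^+, & \theta>0,\\
|\theta|\, E(y-Y)^+, & \theta<0.
\end{cases}
$$

If $0<y<n$, both expectations are positive, so $Z$ grows in both directions and has a minimum. If $y=n$, the first expectation is zero, and $Z$ is strictly decreasing. The case $y=0$ is symmetric. So this crude bound decides existence in every case.

### 2.2. A Heavy-Tailed Example

Let $\operatorname{pr}(Y=k)$ be proportional to $k^{-3}$ for $k=1,2,\ldots$, and suppose $y=2$. The natural parameter space is $(-\infty,0]$. No member of the family has mean above $\zeta(2)/\zeta(3)\approx1.37$, so the likelihood equation has no solution. Yet the MLE exists, at $\theta=0$.

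A proof of the full theorem must cover such families. The bound above applies unchanged, because $Y-y$ takes both signs.

## 3. Theory

We state the results here and prove them in Appendix A.

### 3.1. Exponential Families Centered at the Data

Consider a full exponential family with natural statistic $Y$ in $\mathbb R^p$ and observed value $y$. Fix one member of the family, write $\operatorname{pr}$ and $E$ for its probability and expectation, and translate the natural parameter so that this member has parameter zero. Put $X=Y-y$ and

$$
Z(\theta)=Ee^{\langle X,\theta\rangle}\in(0,\infty],\qquad \theta\in\mathbb R^p. \tag{1}
$$

Fullness means that the parameter space is $\Theta=\{\theta: Z(\theta)<\infty\}$. For $\theta\in\Theta$, the distribution $\operatorname{pr}_\theta$ has density

$$
f_\theta=e^{\langle X,\theta\rangle}/Z(\theta) \tag{2}
$$

with respect to $\operatorname{pr}$. All members therefore have the same null sets. The log likelihood is $l=-\log Z$, equal to $-\infty$ outside $\Theta$. An MLE is thus a minimizer of $Z$ over $\mathbb R^p$. Note that $Z(0)=1$.

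### 3.2. The Convex Support and Its Cones

Let $C$ be the *convex support*, the least closed convex set with $\operatorname{pr}(Y\in C)=1$. As in [9], we assume throughout that $y\in C$. The *tangent cone* and *normal cone* at $y$ are the closed convex cones

$$
\begin{aligned}
T&=T_C(y)=\operatorname{cl}\{s(w-y): w\in C,\ s\ge0\},\\
N&=N_C(y)=\{\delta:\langle w-y,\delta\rangle\le0\text{ for all }w\in C\}.
\end{aligned}
$$

A closed half-space contains $C$ exactly when it contains $Y$ almost surely. Hence

$$
\delta\in N
\iff \langle v,\delta\rangle\le0\text{ for all }v\in T
\iff \langle X,\delta\rangle\le0\text{ almost surely}. \tag{3}
$$

Write $N^\perp$ for the subspace of vectors orthogonal to all of $N$. The following classical fact is the only duality we need.

**Lemma 1.** $T\cap(-T)=N^\perp$.

### 3.3. The Positive Part Bound

Define $h(\theta)=E\langle X,\theta\rangle^+$, allowing the value $+\infty$. From $e^t\ge t^+$ and (3),

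$$
Z\ge h,\qquad h(s\theta)=s\,h(\theta)\ \text{ for } s>0,\qquad h(\theta)=0\iff\theta\in N. \tag{4}
$$

The same inequality completes the following description of the log likelihood along lines.

**Lemma 2.** *For $\theta\in\Theta$ and $\delta\in\mathbb R^p$, the function $s\mapsto l(\theta+s\delta)$*

(a) *is constant, if $\delta\in N$ and $-\delta\in N$;*

(b) *is nondecreasing, and strictly increasing where finite, if $\delta\in N$ and $-\delta\notin N$;*

(c) *tends to $-\infty$ as $s\to\infty$, if $\delta\notin N$.*

Following [9], call $\delta$ a *direction of recession* if this function is nondecreasing on $\mathbb R$, and a *direction of constancy* if it is constant. By the lemma, the choice of $\theta\in\Theta$ is immaterial. The directions of recession form $N$, and the directions of constancy form $N\cap(-N)$.

### 3.4. Existence of the MLE

Here is the main theorem [9, Theorem 4].

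**Theorem 3.** *In any full exponential family with $y\in C$, each of these statements implies the others.*

(a) *The log likelihood attains its supremum.*

(b) *The only directions of recession are the directions of constancy.*

(c) *The normal cone $N$ is a subspace.*

(d) *The tangent cone $T$ is a subspace.*

The set $C$ need not be polyhedral or have interior points, and $\Theta$ need not be open.

### 3.5. Limits along Rays

For a direction of recession $\delta$, put

$$
H=\{w:\langle w-y,\delta\rangle=0\},\qquad
Z_H(\theta)=E\big[e^{\langle X,\theta\rangle}1_{\{Y\in H\}}\big].
$$

The next result contains [9, Theorem 6].

**Theorem 4.** *Let $\delta$ be a direction of recession with $\operatorname{pr}(Y\in H)>0$, and let $\theta\in\Theta$. As $s\to\infty$,*

$$
Z(\theta+s\delta)\to Z_H(\theta)=Z(\theta)\operatorname{pr}_\theta(Y\in H), \tag{5}
$$

*and, at every sample point,*

$$
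f_{\theta+s\delta}\to
\begin{cases}
0, & \langle X,\delta\rangle<0,\\
f_\theta/\operatorname{pr}_\theta(Y\in H), & \langle X,\delta\rangle=0,\\
+\infty, & \langle X,\delta\rangle>0.
\end{cases} \tag{6}
$$

*On the interval $\{s:\theta+s\delta\in\Theta\}$, the probability $\operatorname{pr}_{\theta+s\delta}(Y\in H)$ is continuous and tends to one as $s\to\infty$. It is strictly increasing unless $\delta$ is a direction of constancy. Finally, $\operatorname{pr}_{\theta+s\delta}$ converges in total variation to $\operatorname{pr}_\theta(\,\cdot\mid Y\in H)$.*

### 3.6. Generic Directions of Recession

Suppose now that $C$ is a polyhedron, the solution set of finitely many weak linear inequalities. As in [9], we are given a finite set $V$ whose nonnegative linear combinations make up $T$, and we put

$$
L=\{v\in V:-v\in T\}.
$$

When $N$ is not a subspace, the points of its relative interior $\operatorname{rint}N$ are called *generic directions of recession* (GDORs). Since $0\in N$, the relative interior is the interior within $\operatorname{span}N$. The next result combines [9, Theorem 7 and Corollaries 8 and 9].

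**Theorem 5.** *There is a GDOR exactly when $L\ne V$. The GDORs are then the solutions $\delta$ of*

$$
\langle v,\delta\rangle=0\quad(v\in L),\qquad
\langle v,\delta\rangle<0\quad(v\in V\setminus L). \tag{7}
$$

*None of them is a direction of constancy, and for each of them*

$$
C\cap H=C\cap(y+\operatorname{span}L),\qquad
T_{C\cap H}(y)=\operatorname{span}L=N^\perp. \tag{8}
$$

### 3.7. Assumptions for the Completion

Fix a GDOR $\delta$. The account of the completion in [9, Section 3.7] makes three assumptions.

(i) The event $Y\in H$ has positive probability.

The *limiting conditional model* (LCM) is then the full family generated by $\operatorname{pr}(\,\cdot\mid Y\in H)$. Taking its densities with respect to $\operatorname{pr}$, its log likelihood is $l_H=-\log Z_H$.

(ii) The LCM has convex support $C\cap H$.

(iii) The LCM has parameter space $\Theta+\Gamma$, where $\Gamma$ is its space of directions of constancy.

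**Corollary 6.** *Under* (i) *and* (ii)*, the LCM has an MLE $\hat\theta$, and $l_H(\hat\theta)>l(\theta)$ for every $\theta\in\Theta$. If* (iii) *also holds, then $\hat\theta$ can be chosen in $\Theta$. In that case*

$$
\lim_{s\to\infty}l(\hat\theta+s\delta)=l_H(\hat\theta)=\sup l,
$$

*and $\operatorname{pr}_{\hat\theta+s\delta}$ converges in total variation to the fitted distribution of the LCM.*

### 3.8. Comparison with Earlier Proofs

In [9], the equivalence of (a) and (b) in our Theorem 3 is quoted from [8, Theorem 2.5]. The identification of the directions of recession rests on a calculation of the recession function of the cumulant function [8, Theorem 2.3], whose proof is repaired in [9]. The limit (6) is also quoted from [8]. The description of GDORs uses polarity and two results on relative interiors from [12; 13]. Here $e^t\ge t^+$ does the work of both the existence theorem and the recession function, and Lemma 1 supplies the geometry.

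The classical treatments are those of Barndorff-Nielsen [1, Theorem 9.13], who uses convex duality, and Brown [4, Theorem 5.5]. The plan of minimizing a lower semicontinuous function directly is also old; see Larsen [10].

The simplest earlier arguments we know work with the direction in which parameters escape to infinity. Typically one supposes that a maximizing sequence is unbounded, normalizes it, and extracts a limiting direction. One then finds probability mass strictly on the positive side of that direction and shows that it drives the likelihood to zero along the subsequence. Bickel and Doksum [3, Theorem 2.3.1] do this for minimal families with open parameter space, and Bayly, Khanna and Lindsey [2] for finite sample spaces. Rogers [14] treats the same minimization in mathematical finance, also by compactness of the set of directions. Dymetman [6, Proposition 19] instead surrounds $y$ by finitely many support points, assuming a discrete family with $\Theta=\mathbb R^p$.

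The subsequence argument can be extended to the generality of Theorem 3, and it is the nearest competitor. It has to handle a changing length and a changing direction together. Passing from $Z$ to the homogeneous function $h$ removes the length. We still use compactness of the sphere, but the escaping sequence, the estimate along it, and the contradiction all disappear. In their place we get an explicit ball containing an MLE.

Homogeneous bounds have been used in particular models. Vojnović and Wang [17] use $\log(1+e^t)\ge t^+$ in a Bernoulli model. Sablica, Hornik and Rusch [15] bound a minimum of finitely many linear forms on a sphere. Our step is to put the bound under the expectation in (1), where it applies to every exponential family and its zero set is the normal cone.

The remaining ingredients are standard. Lemma 1 is proved by the usual nearest point argument. In Theorem 5 we recognize $L$ as the set of implicit equalities of a linear system [16, Chapter 8], and we keep from [9] the construction of a GDOR by summation. Limits along the relative interior of the normal cone were found independently of [9] by Rinaldo, Fienberg and Zhou [11].

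## 4. Discussion

The theorems above are known, and what we offer is the proof. The recession function records the exact rate at which the log likelihood falls in each direction. Existence of the MLE depends only on whether it falls, and the expected positive part is enough to decide that.

We have not revisited the linear programs, tests, or confidence intervals of [9]. Assumptions (i) to (iii) enter only in Corollary 6. Completions that dispense with them are studied in [5; 7].

## Appendix A: Proofs

*Proof of Lemma 1.* If $v$ and $-v$ lie in $T$, then $v\in N^\perp$ by (3). Since $N^\perp$ is a subspace, it remains to show that each $x\in N^\perp$ lies in $T$.

Let $t$ be a point of the closed set $T$ nearest to $x$, and put $\delta=x-t$. If $v\in T$ or $v=-t$, then $t+sv\in T$ for $0<s<1$. Thus $\|\delta-sv\|^2\ge\|\delta\|^2$. Expanding, dividing by $s$, and letting $s\downarrow0$ gives $\langle v,\delta\rangle\le0$. Hence $\delta\in N$ and $\langle t,\delta\rangle\ge0$. So $\|\delta\|^2=\langle x,\delta\rangle-\langle t,\delta\rangle\le0$, and $x=t\in T$. □

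*Proof of Lemma 2.* We have

$$
Z(\theta+s\delta)=E\big[e^{\langle X,\theta\rangle}e^{s\langle X,\delta\rangle}\big], \tag{9}
$$

and (3) gives the sign of $\langle X,\delta\rangle$. In case (a) it is zero almost surely, so (9) is constant. In case (b) it is nonpositive almost surely and negative with positive probability, so (9) is nonincreasing, and strictly decreasing where finite. In case (c) it is positive with positive probability, so for $s>0$

$$
Z(\theta+s\delta)\ge s\,E\big[e^{\langle X,\theta\rangle}\langle X,\delta\rangle^+\big],
$$

which tends to infinity. □

*Proof of Theorem 3.* By Lemma 2, (b) says that $N=-N$. For a convex cone this is (c). Lemma 2(b), applied at an MLE, shows that (a) implies (b).

Assume (c). By (3), adding an element of $N$ to $\theta$ leaves $\langle X,\theta\rangle$ unchanged almost surely, so it suffices to minimize $Z$ over $N^\perp$. Both $h$ and $Z$ are lower semicontinuous by Fatou's lemma. By (4), $h$ is positive on the unit sphere of $N^\perp$. This sphere is compact (possibly empty), so $h\ge\varepsilon$ on it for some real $\varepsilon>0$. By (4) again,

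$$
Z(\theta)\ge h(\theta)\ge\varepsilon\|\theta\|,\qquad\theta\in N^\perp.
$$

Now $Z$ attains a minimum on the ball $\{\theta\in N^\perp:\|\theta\|\le1/\varepsilon\}$, and on the rest of $N^\perp$ it exceeds $1=Z(0)$. This proves (a).

Finally, if $N$ is a subspace, then $T\subset N^\perp$ by (3), so $T=N^\perp$ by Lemma 1. If $T$ is a subspace, then $N=T^\perp$ by (3). Thus (c) and (d) are equivalent. □

*Proof of Theorem 4.* Suppose $\theta+s_0\delta\in\Theta$, as holds for $s_0=0$. For $s\ge s_0$, the integrand in (9) is almost surely dominated by its value at $s_0$. Dominated convergence shows that $Z(\theta+s\delta)$ is finite and continuous on $[s_0,\infty)$ and has the limit (5). That limit is positive and finite, so (6) follows from (2).

On the event $Y\in H$ we have $e^{s\langle X,\delta\rangle}=1$. Hence

$$
\operatorname{pr}_{\theta+s\delta}(Y\in H)=Z_H(\theta)/Z(\theta+s\delta),
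$$

and the conditional distribution given $Y\in H$ does not depend on $s$. The ratio is continuous and tends to one by the preceding paragraph. By Lemma 2(b), it is strictly increasing unless $\delta$ is a direction of constancy. Conditioning on $Y\in H$ changes the probability of any event by at most $\operatorname{pr}_{\theta+s\delta}(Y\notin H)$, which gives convergence in total variation. □

*Proof of Theorem 5.* Lemma 1 gives $L=V\cap N^\perp$. So the linear form $\langle v,\cdot\rangle$ vanishes on $\operatorname{span}N$ for $v\in L$, and is not identically zero there for $v\in V\setminus L$. By (3), $N$ is therefore the intersection of the finitely many half-spaces

$$
\{\delta\in\operatorname{span}N:\langle v,\delta\rangle\le0\},\qquad v\in V\setminus L,
$$

of $\operatorname{span}N$. Its interior in that space is obtained by making these inequalities strict. Since every solution of (7) lies in $N$, it follows that (7) describes $\operatorname{rint}N$.

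To solve (7), choose for each $v\in V\setminus L$ a vector $\delta_v\in N$ with $\langle v,\delta_v\rangle<0$, which is possible because $v\notin N^\perp$, and add these vectors. Thus a GDOR exists exactly when $N$ is not a subspace. By Theorem 3 this means $T\ne-T$, that is, $L\ne V$.

Let $\delta$ be a GDOR. At least one strict inequality occurs in (7), so $-\delta\notin N$, and $\delta$ is not a direction of constancy. Also by (7), a nonnegative combination of $V$ that is orthogonal to $\delta$ can involve only elements of $L$. Together with Lemma 1 this gives

$$
T\cap\delta^\perp\subset\operatorname{span}L\subset N^\perp\subset T\cap\delta^\perp,
$$

so these sets are equal. Intersecting with $C-y$, a subset of $T$, gives the first identity in (8).

Write $C=\{w:\langle a_i,w\rangle\le b_i,\ i=1,\ldots,m\}$. A vector $x$ has $y+rx\in C$ for some $r>0$ exactly when $\langle a_i,x\rangle\le0$ for every $i$ with $\langle a_i,y\rangle=b_i$. Such vectors form a closed set, so every element of $T$ has the form $s(w-y)$ with $w\in C$ and $s>0$. It is orthogonal to $\delta$ exactly when $w\in H$. Hence $T_{C\cap H}(y)=T\cap\delta^\perp$, which completes (8). □

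*Proof of Corollary 6.* The function (1) for the LCM is $Z_H/\operatorname{pr}(Y\in H)$. By (ii) and (8), the tangent cone of the LCM at $y$ is a subspace. So Theorem 3 gives a minimizer $\hat\theta$ of $Z_H$. Since $\delta$ is not a direction of constancy, $\operatorname{pr}(Y\notin H)>0$, and

$$
Z_H(\hat\theta)\le Z_H(\theta)<Z(\theta),\qquad\theta\in\Theta.
$$

Under (iii), subtracting an element of $\Gamma$ moves $\hat\theta$ into $\Theta$ without changing $Z_H(\hat\theta)$. Theorem 4 at $\hat\theta$ gives the remaining assertions. □

## References

[1] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

[2] Bayly, H., Khanna, A. and Lindsey, K. (2022). Existence of maximum likelihood estimates in exponential random graph models. arXiv:2204.04757.

[3] Bickel, P. J. and Doksum, K. A. (2001). *Mathematical Statistics: Basic Ideas and Selected Topics*, Vol. I, 2nd ed. Prentice Hall.

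[4] Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

[5] Csiszár, I. and Matúš, F. (2008). Generalized maximum likelihood estimates for exponential families. *Probab. Theory Related Fields* **141**, 213–246.

[6] Dymetman, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.

[7] Eck, D. J. and Geyer, C. J. (2021). Computationally efficient likelihood inference in exponential families when the maximum likelihood estimator does not exist. *Electron. J. Stat.* **15**, 2105–2156.

[8] Geyer, C. J. (1990). *Likelihood and Exponential Families*. PhD thesis, University of Washington. Cited here as reported in [9].

[9] Geyer, C. J. (2009). Likelihood inference in exponential families and directions of recession. *Electron. J. Stat.* **3**, 259–289. Numbering follows arXiv:0901.0455.

[10] Larsen, J. (1971). Estimation in exponential families. Preprint 1971 No. 3, Institute of Mathematical Statistics, University of Copenhagen.

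[11] Rinaldo, A., Fienberg, S. E. and Zhou, Y. (2009). On the geometry of discrete exponential families with application to exponential random graph models. *Electron. J. Stat.* **3**, 446–484.

[12] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[13] Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

[14] Rogers, L. C. G. (1994). Equivalent martingale measures and no-arbitrage. *Stochastics Stochastics Rep.* **51**, 41–49.

[15] Sablica, L., Hornik, K. and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

[16] Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.

[17] Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the β-model for random hypergraphs. arXiv:2610.34443.
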